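# Universal Entity-Relationship Networks and the Fundamental Group of a Schema

Claude

*Autonomous unpublished manuscript*

## Abstract

An Equivariant Entity-Relationship Network (EERN) is built from the most general linear maps that respect the symmetries of a database schema. We ask for which schemas the resulting network is *universal*, that is, able to approximate every continuous invariant function of the database. We give a complete answer for schemas with many-to-many, one-to-many and one-to-one relations. Apart from two elementary conditions, the only obstruction is topological: the fundamental group of a simplicial complex read off from the schema must have no proper subgroup of finite index. For one-to-one schemas meeting the elementary conditions, the least index of such a subgroup is exactly the database size at which universality first fails. In the inductive setting, where one set of weights serves all sizes, the network can count all connected joins exactly when the group is trivial. It follows that universality of an EERN is undecidable from its schema, even when all relations are ternary. There is also a schema that is universal at every size but has a join that no network of bounded depth can count.

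## 1 Introduction

A relational schema lists some *entities*, the *relations* among them, and cardinality constraints such as "each course has exactly one professor". Graham, Wang and Ravanbakhsh [1] turn a schema into a neural architecture. Each relation becomes a tensor, and a layer is an arbitrary linear map between these tensors that commutes with relabelling the instances of every entity. They determine all such maps. This leaves open what a stack of them can compute.

Here the schema fixes both the inputs that the network must tell apart and the tensors in which it may compute. Universality is therefore a property of the schema. In this paper we determine which schemas have it.

The main idea is easiest to see when all relations are one-to-one. A database is then a covering space of its entity-relationship (ER) diagram, and to identify it one must know which loops of the diagram close up in the cover. We show that, under an elementary condition, the loops that an EERN can test are governed by a 2-dimensional complex $K$ whose triangles come from the tensors of order at least three. A loop that is not contractible in $K$ cannot be counted at bounded depth. Nevertheless, the contractible loops determine every *finite* database when $\pi_1(K)$ has no nontrivial finite quotient. Thus the difference between fixed-size and inductive use of the network becomes the difference between a group having no finite quotients and being trivial.

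## 2 Related Literature

Invariant networks are universal on sets [2]. They are also universal for general finite groups if the hidden layers may use sufficiently large representations [3, 4]. For a fixed architecture, approximation is governed by the ability to separate inputs [5, 6, 7]. Pacini et al. describe the separation power of general equivariant networks [8] and prove universality relative to it [9]. Pál [10] shows that first-order networks can fail to be universal even for a 2-closed group. These results reduce universality to a separation question or settle particular cases. We answer the separation question for all schemas of the kind defined in Section 3. Our Lemma 1 is a many-sorted form of the standard reduction, combined with Hella's bijective game [11].

The structures identified by colour refinement were classified in [12, 13]. Those results concern one input and a fixed algorithm, whereas ours concern all inputs of a schema and an algorithm that varies with the schema. Relational versions of colour refinement are studied in [14, 15]. For Deep Homomorphism Networks on databases, ten Cate et al. [16] give logical characterizations and prove that emptiness and subsumption are undecidable for networks with *given weights*. Our undecidability result concerns the architecture itself. For many-to-many relations we use the graphs of Cai, Fürer and Immerman [17], and this part of the classification is the expected one.

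Coverings have served as obstructions to local computation since Angluin [18], and recently for message passing on complexes [19]. There the complex being covered is an input, while here it describes the architecture. Fundamental groups also underlie undecidability results for distributed tasks [20]. Our Lemma 3 follows the pattern of Hanf's locality argument [21]. From group theory we use theorems of Bridson and Wilton [22], Bogopolski and Grunewald [23], Adian and Rabin [24], and Higman [25], each stated where it is needed.

## 3 Representations of Keyed Relational Data

A *schema* has entities $1,\dots,D$ and finitely many relations. A relation is a nonempty tuple $R=(d_1,\dots,d_r)$ of entities, with repetitions allowed, and its positions are called *roles*. It is either a *data* relation or an *empty* relation. An empty relation holds no input and only gives the network a tensor for hidden channels. The model of [1] is the case without empty relations. We assume that every entity occurs in a data relation.

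Some roles of data relations are declared to be *keys*. A *database* of size $\mathbf N=(N_1,\dots,N_D)$, with all $N_d\ge1$, assigns to each data relation a set of *records* in $[N_{d_1}]\times\dots\times[N_{d_r}]$, each with a real attribute. It is *legal* if, for every key role, each instance of that role's entity occupies the role in exactly one record.

A binary relation with no key, one key or two keys is respectively many-to-many, one-to-many or one-to-one, as in [1, Appendix E]. In any arity, a key role acts as a primary key of the table.

Each data relation is presented to the network as a dense tensor with two channels: the indicator of the records, and their attributes, padded with zeros. The group $\mathcal G=S_{N_1}\times\dots\times S_{N_D}$ acts on these tensors. Two databases are *isomorphic* if they lie in one orbit.

### 3.1 Networks and Universality

An *EERN* is a stack of $\mathcal G$-equivariant affine maps on the tensors of all relations, each followed by a ReLU, and ending in an invariant affine readout. The number of channels is arbitrary. The *depth* is the number of affine maps. By [1], equivariance means that each weight and bias depends only on the pattern of equalities among its indices.

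> **Definition 1.** A schema is *universal at size* $\mathbf N$ if EERNs approximate every continuous $\mathcal G$-invariant real function on the legal databases of that size, uniformly on compact sets. It is *universal* if this holds at every size.

**Example 1.** Our running example has entities STUDENT, PROFESSOR and COURSE, and three binary one-to-one relations. Each student has an adviser, each professor teaches a course, and each course has a student assistant. Following the three relations in turn defines a permutation of the students. Already with two students, no EERN can tell whether this permutation is the identity. After adding one empty relation (STUDENT, PROFESSOR, COURSE), the schema is universal. Both statements follow from Section 5.

## 4 Topology of a Schema

The *diagram* of a schema is the bipartite multigraph whose vertices are the entities and data relations, with one edge for each role.

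**Blocks and Roots.** Delete the non-key edges of the diagram and call the resulting components *blocks*. An *exit* of a block is a non-key role of one of its relations. The schema is *tame* if every block that has an exit is a tree and has only one exit. For example, a many-to-many relation is a block with two exits, while a chain COURSE $\to$ PROFESSOR $\to$ DEPARTMENT is tame.

In a tame schema, following exits from block to block leads either to a block without an exit or to a cycle of blocks. We call such a block, or such a cycle together with its exits, a *root*. A root is a connected subgraph of the diagram that contains all roles of its relations.

**Traceable Walks.** Fix a root $\Gamma$. Walks in $\Gamma$ are composed from left to right and taken up to cancellation of backtracking, and $|w|$ is the reduced length. A *step* goes from an entity into a relation and leaves it through a different role. A *face* is a multiset of entities contained in some relation, data or empty.

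For entities $a,b$ of $\Gamma$, let $L(a,b)$ be the smallest sets of walks from $a$ to $b$ such that:

- **(L1)** every step from $a$ to $b$ is in $L(a,b)$;
- **(L2)** if $\{a,a\}$ is a face, the trivial walk is in $L(a,a)$;
- **(L3)** if $\{a,b,c\}$ is a face, then $L(a,b)L(b,c)\subseteq L(a,c)$.

Rule (L3) reflects that multiplying two matrices uses a tensor with three indices. By induction, $L(b,a)=L(a,b)^{-1}$. A *test loop* is a walk $gh^{-1}$ with $g,h$ in the same set $L(a,b)$.

**The Complex.** A multiset $\{a,b\}$ is a *link* if $L(a,b)\neq\emptyset$. A *triangle* is a face of size three whose three pairs are links. Let $K=K(\Gamma)$ be the simplicial complex on the entities of $\Gamma$ generated by the underlying sets of the links and triangles.

Lying in a common triangle generates an equivalence relation on links, whose classes we call *pieces*. A piece is *thick* if its links lie in triangles. Otherwise it consists of a single link. All pairs of roles of one relation give links in the same piece. Let $\Gamma_P$ be the subgraph of $\Gamma$ formed by the entities of a piece $P$ and the relations whose pairs of roles give links in $P$. The piece is *cyclic* if $\Gamma_P$ contains a cycle, where two parallel edges count as a cycle. Roots, links, pieces and $K$ are all computable in polynomial time.

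> **Claim 1.** Sending each step from $a$ to $b$ to the edge $ab$ of $K$ (the constant path if $a=b$) defines a map $\varphi$ from walks between entities to homotopy classes of paths in $K$. Every $g\in L(a,b)$ satisfies $\varphi(g)=ab$ and lies in $\Gamma_P$, where $P$ is the piece of $\{a,b\}$. In particular, $\varphi:\pi_1(\Gamma)\to\pi_1(K)$ is onto, and test loops are contractible in $K$.

*Proof.* Write $s_{ij}$ for the step through roles $i,j$ of a relation, with $s_{ii}$ trivial. Walks between entities are generated by steps, subject only to $s_{ij}s_{jm}=s_{im}$ within each relation. Any three distinct roles form a triangle, so $\varphi$ respects these identities. The statements about $g$ follow by induction, because whenever (L3) produces a walk, $\{a,b,c\}$ is a triangle. Every edge of $K$ is a link, which gives surjectivity. ∎

## 5 Universal Networks for Relational Data

Let $\mu(\Gamma)\in\{2,3,\dots,\infty\}$ be the least finite index of a proper subgroup of $\pi_1(K(\Gamma))$, with $\mu(\Gamma)=\infty$ if there is none. The three theorems of this section are proved in Appendix A.

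> **Theorem 5.1.** A schema is universal if and only if
>
> - **(U1)** it is tame;
> - **(U2)** every root has at most one cyclic piece, and any cyclic piece is thick; and
> - **(U3)** for every root $\Gamma$, the group $\pi_1(K(\Gamma))$ has no proper subgroup of finite index.

Tameness does not depend on the empty relations. If we add all ternary empty relations on the entities of each root, then each root has a single thick piece and its complex is the 2-skeleton of a simplex. This gives a dichotomy.

**Corollary 1.** A tame schema becomes universal after adding empty relations of arity three. A schema that is not tame remains non-universal after adding any finite set of empty relations.

Call a schema *one-to-one* if its diagram is connected and all roles of its data relations are keys. The whole diagram is then the only root. Apart from attributes, a legal database is an $N$-sheeted cover of the diagram, where $N=N_1=\dots=N_D$.

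> **Theorem 5.2.** Under (U1) and (U2), a schema is universal at every size for which each root $\Gamma$ has an entity $d$ with $N_d<\mu(\Gamma)$. A one-to-one schema satisfying (U2) is universal at size $N$ if and only if $N<\mu(\Gamma)$.

**Example 2.** In Example 1, $K$ is a hollow triangle, so $\pi_1(K)=\mathbb Z$ and $\mu=2$. The empty relation fills the triangle.

More generally, triangulate a closed connected manifold of dimension at least two. Take an entity for each vertex and a ternary relation with three keys for each triangle. There is a single thick piece. The sphere gives a universal schema, while the torus and the projective plane fail at $N=2$. The Poincaré homology sphere gives a schema that is universal exactly for $N\le4$, since its fundamental group is perfect and maps onto $A_5$.

### 5.1 The Inductive Setting

A layer can be written as a linear combination of sum-pooling, mean-pooling, diagonal and broadcasting operations. Keeping the coefficients fixed applies one network to databases of all sizes. This is the inductive setting of [1].

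Consider a one-to-one schema and an entity $o$. The group $\pi_1(\Gamma,o)$ acts on the instances of $o$ by following records. For a finite set $W$ of loops, let $\operatorname{fix}_W$ be the number of instances fixed by all of $W$. These numbers are exactly the sizes of connected joins, self-joins included. Indeed, such a join is a connected graph mapped to $\Gamma$, and its answers are the lifts of that map to the database.

> **Definition 2.** A one-to-one schema is *inductively complete* if every $\operatorname{fix}_W$ is computed, on legal databases of all sizes, by an EERN with fixed coefficients.

> **Theorem 5.3.** A one-to-one schema is inductively complete if and only if it satisfies (U2) and $K$ is simply connected. Otherwise there is a loop $w$ with the following property. For every $\ell$ there is an $\varepsilon>0$ such that, for all large $N$, every EERN of depth $\ell$ misses $\operatorname{fix}_{\{w\}}$ by at least $\varepsilon N$ on some legal database of size $N$. This holds even if the width and weights depend on $N$.

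### 5.2 Undecidability

> **Claim 2.** From a finite presentation of a group $\pi$ one can compute a one-to-one schema that satisfies (U2) and has $\pi_1(K)\cong\pi$. It can be chosen to have only ternary data relations and no empty relations, or to have binary data relations and ternary empty relations.

*Proof.* Triangulate the presentation complex, with at least two edges. For every two of its edges $ab,ac$ that share a vertex, add a new vertex $v$ and the triangles $abv,acv$. This attaches a cone along a path, so the homotopy type is unchanged. Now all edges are connected to each other through triangles.

Take the vertices as entities. Use either one data relation per triangle, or one data relation per edge and one empty relation per triangle. Make all data roles keys. In both cases $K$ is the constructed complex and there is a single thick piece. ∎

No algorithm decides whether a finitely presented group has a proper subgroup of finite index [22, Theorem A], and none decides whether it is trivial [24]. Higman's four-generator, four-relator group is infinite and has no proper subgroup of finite index [25]. Combining these facts with the theorems above gives the following.

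**Corollary 2.** In each of the two classes of schemas in Claim 2:

1. Universality and inductive completeness are undecidable.
2. No computable function of the schema bounds the first size at which a non-universal schema fails.
3. Some schema is universal at every size, yet has a connected join whose size no family of EERNs of bounded depth approximates within $o(N)$.

For the second item, a computable bound would let us decide whether $\mu<\infty$ by searching through finitely many permutation representations.

## Conclusion and Future Work

We have classified the schemas on which EERNs are universal. For one-to-one schemas satisfying (U2), the group $\pi_1(K)$ also determines the first size of failure and the power of the network in the inductive setting.

These are worst-case statements about invariant outputs of the dense layers of [1]. They are not statements about generic attribute values, and the positive results do not apply to an implementation that stores hidden values only at observed records. Our keys consist of a single role and require exactly one record. Optional keys and composite keys, including the higher-arity constraints of [1, Appendix E], lead to inputs that need not be covering spaces. We leave them to future work.

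## A Proofs

Throughout, $k$ is the largest arity of a relation.

### A.1 Lemma 1 and Proof

A *face tuple* of a database is a tuple of instances, possibly empty, whose entities form a face. We consider relations $\sim$ between face tuples that have the same sequence of entities. Such a relation is *sound* if:

- **(E1)** related tuples have the same equalities between coordinates of the same entity, and the same input entries in every data relation that they index;
- **(E2)** $x\sim y$ implies $(x_{i_1},\dots,x_{i_m})\sim(y_{i_1},\dots,y_{i_m})$ whenever these are face tuples, with repeated indices allowed.

We say that $\sim$ *extends to* $\sim'$ if, whenever $x\sim y$ and the entities of $x$ together with an entity $c$ form a face, there is a bijection $\beta$ of $[N_c]$ with $(x,z)\sim'(y,\beta z)$ for all $z$.

**Lemma 1.** Let $X,Y$ be legal databases of size $\mathbf N$.

(a) Let $\sim_0\ \supseteq\dots\supseteq\ \sim_{k\ell}$ be sound relations between face tuples of $X$ and $Y$, such that each $\sim_{j+1}$ extends to $\sim_j$ and the empty tuples are related by $\sim_{k\ell}$. Then all EERNs of depth $\ell$ agree on $X$ and $Y$.

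(b) If all EERNs agree on $X$ and $Y$, there is a sound equivalence relation $\approx$ on the face tuples of both databases that extends to itself and relates the two empty tuples.

(c) The schema is universal at size $\mathbf N$ if and only if EERNs separate all non-isomorphic legal databases of that size.

*Proof.* (a) We show that after $t$ layers all channels agree on tuples related by $\sim_{kt}$. For $t=0$, and for biases, this is (E1).

By inclusion–exclusion, the indicator of an equality pattern is a linear combination of products of equalities. So a linear layer is a combination of operations of the following form. At output index $x$, test some equalities among the coordinates of $x$. Then keep a subtuple $x'$, and sum an input channel over a tuple $z$ of new coordinates. The channel is read at an index obtained from $(x',z)$ by reordering and repetition, so $(x',z)$ is a face tuple and $z$ has length at most $k$.

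Suppose $x\sim_{k(t+1)}y$. Then (E1) matches the tests, while (E2) and at most $k$ extensions match the summands within $\sim_{kt}$. The readout is the case of empty $x$.

(b) Call a function of a database and a face tuple a *feature* if a network computes it in some relation containing the face, broadcast along the other roles. Input entries and equality indicators are features. Networks can be run in parallel, and signed values can be carried through a ReLU in two channels. Hence features are closed under reindexing, summing out a coordinate, and applying a ReLU perceptron to finitely many of them.

Let $x\approx y$ mean that all features agree. This relation is sound, and it relates the empty tuples by hypothesis. There are finitely many face tuples in $X$ and $Y$, so the indicator of each $\approx$-class agrees on them with a feature. Summing it over the last coordinate shows that related tuples have equally many extensions into each class. This gives $\beta$.

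(c) The distance to an orbit is continuous and invariant, so universality implies separation. Conversely, assume separation. By the Stone–Weierstrass theorem, polynomials in finitely many network outputs are dense among the continuous invariant functions on any compact invariant set. An EERN can compute these outputs in parallel, broadcast them, and approximate the polynomial with further layers. ∎

### A.2 Lemma 2 and Proof

The next lemma says when every contractible loop is a test loop.

**Lemma 2.** Suppose a root $\Gamma$ satisfies (U2), is not a tree, and has $\mu(\Gamma)>2$. Then there is an entity $o$ such that every element of the kernel of $\varphi:\pi_1(\Gamma,o)\to\pi_1(K,o)$ is a test loop.

*Proof.* *The pieces form a tree.* Consider ordered links $(a,b)$ under the equivalence relation generated by $(a,b)\sim(a,c)$ whenever $\{a,b,c\}$ is a triangle. Call the class $[a,b]$ a *corner* at $a$. Each corner belongs to one piece. Let $T$ be the bipartite multigraph on entities and pieces that has one edge for each corner, oriented from its entity to its piece. It is connected because $\Gamma$ is.

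Let $\theta(a,b)=[a,b][b,a]^{-1}$, a walk in $T$ from $a$ to $b$. Then $\theta(a,a)$ is trivial, $\theta(b,a)=\theta(a,b)^{-1}$, and $\theta(a,b)\theta(b,c)=\theta(a,c)$ on triangles. So $\theta$ induces a homomorphism $\pi_1(K)\to\pi_1(T)$.

Two links of a triangle share a corner. Hence, for any corners $\kappa,\kappa'$ of one piece, the walk $\kappa\kappa'^{-1}$ is a product of walks $\theta(a,b)$. The homomorphism is therefore onto. A nontrivial free group has a subgroup of index two, so $\mu(\Gamma)>2$ forces $T$ to be a tree. This has three consequences.

1. A piece has exactly one corner at each of its entities.
2. Every simple cycle of $\Gamma$ lies in a single $\Gamma_Q$. If it changed pieces at an entity $a$, the rest of the cycle would connect those two pieces in $T-a$.
3. For each piece $P$, the complex $K$ retracts onto the subcomplex $K_P$ generated by the links and triangles of $P$. The retraction sends each entity to the unique entity of $P$ in its component of $T-P$.

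By the second consequence and (U2), one thick piece $P$ contains all cycles. The graph $\Gamma_P$ is connected by Claim 1, so every reduced walk between entities of $P$ stays in $\Gamma_P$.

*Test loops form a normal subgroup.* For a link of $P$, put $M(a,b)=L(a,b)L(a,b)^{-1}$. If $\{a,b,c\}$ is a triangle, two applications of (L3) give
$$M(a,c)\,L(a,b)=L(a,c)\,L(c,a)\,L(a,b)\subseteq L(a,b).$$
Thus $M(a,c)\subseteq M(a,b)$, and equality follows by symmetry. By the first consequence, $M_a:=M(a,b)$ depends only on $a$.

Every link of $P$ lies in a triangle, so the display gives $M_aL(a,b)\subseteq L(a,b)$. Therefore $M_a$ is a group, and for any $g\in L(a,b)$,
$$L(a,b)=M_a\,g,\qquad M_b=g^{-1}M_a\,g .$$
This applies to every step of $\Gamma_P$. Hence $M_b=w^{-1}M_aw$ for every walk $w$ from $a$ to $b$ in $\Gamma_P$.

*This subgroup contains the kernel.* Identify walks $w,w'$ from $a$ to $b$ when $w'w^{-1}\in M_a$. By the last identity, this is compatible with composition. Each $L(a,b)$ becomes a single class $\lambda(a,b)$. By (L2), $\lambda(a,a)$ is trivial, and by (L3), $\lambda(a,b)\lambda(b,c)=\lambda(a,c)$ on triangles.

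Fix an entity $o$ of $P$. Then $\lambda$ induces a homomorphism $\pi_1(K_P,o)\to\pi_1(\Gamma,o)/M_o$. By (L1), it sends the image in $K_P$ of a loop $w$ to the class of $w$. If $\varphi(w)$ is trivial in $K$, it is trivial in the retract $K_P$, and so $w\in M_o$. ∎

### A.3 Lemma 3 and Proof

The next lemma says that, on covers, the network sees only test loops. Fix a root $\Gamma$ with an entity $o$, and let $F=\pi_1(\Gamma,o)$. Finite covers $Z$ of $\Gamma$, connected or not, correspond to finite right $F$-sets. We write $xw$ for the endpoint of the lift of a walk $w$ starting at $x$. For finite $W\subseteq F$, we write $\operatorname{fix}_W(Z)$ for the number of points over $o$ fixed by all of $W$.

A cover gives a database $Z^+$ as follows. The points over an entity are instances, and each point over a relation gives the record formed by its neighbours. In addition, every entity of the schema gets one instance $*$, and every data relation gets the record $(*,\dots,*)$. All attributes equal $1$. This database is legal, because a key role joins two vertices that are both inside or both outside $\Gamma$. For a one-to-one schema we may omit the extra instances and records, and regard $Z$ itself as a legal database.

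Let $\Lambda$ be the set of loops $ptp^{-1}$, where $t$ is a test loop and $p$ is a walk between entities.

**Lemma 3.** For each $\ell$ there is a finite set $\Lambda_\ell\subseteq\Lambda\cap F$ with the following property. If $\operatorname{fix}_W(Z)=\operatorname{fix}_W(Z')$ for all $W\subseteq\Lambda_\ell$, including $W=\emptyset$, then all EERNs of depth $\ell$ agree on $Z^+$ and $Z'^+$. For a one-to-one schema they also agree on $Z$ and $Z'$.

*Proof.* The *$r$-type* of an instance other than $*$ is the set of loops in $\Lambda$, based at its entity and of length at most $r$, that fix it. Choose a walk $p_a$ from $o$ to each entity $a$ of $\Gamma$. Let $\Lambda_\ell$ consist of all $p_atp_a^{-1}$, where $t\in\Lambda$ is based at $a$ and $|t|\le2\cdot3^{k\ell}$. By inclusion–exclusion, for every $r\le2\cdot3^{k\ell}$, each entity has equally many instances of each $r$-type in $Z$ and $Z'$.

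The *$r$-pattern* of a face tuple $x$ with entities $a_1,a_2,\dots$ records:

- which coordinates are $*$;
- the $r$-types of the other coordinates;
- which equations $x_ig=x_j$ hold among those coordinates, for $i\ne j$ and $g\in L(a_i,a_j)$ with $|g|\le r$.

Let $\sim_m$ be equality of $(2\cdot3^m)$-patterns. Equalities and records are described by trivial walks and steps, so (E1) holds. For (E2), the only new equations arise from repeating a coordinate. They have the form $x_ig=x_i$ with $g\in L(a_i,a_i)$. By (L2) such a $g$ is a test loop, so the type of $x_i$ decides the equation.

It remains to check extension. Let $x,y$ have the same $3r$-pattern, and let $c$ be an entity that extends their face. Call an instance of $c$ *near* $x$ if it equals $x_ig$ for some $g\in L(a_i,c)$ with $|g|\le r$.

An equation $x_ig=x_jh$ between two such expressions says that $x_igh^{-1}=x_j$. If $i\ne j$, then $gh^{-1}\in L(a_i,a_j)$ by (L3). If $i=j$, then $gh^{-1}$ is a test loop. Its length is at most $2r$, so in both cases the equation holds for $x$ exactly when it holds for $y$. Thus $\beta(x_ig)=y_ig$ is a bijection between near instances that preserves all equations of the $r$-pattern. It also preserves $r$-types, since $t$ fixes $x_ig$ exactly when $gtg^{-1}$ fixes $x_i$.

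Set $\beta(*)=*$. The remaining instances satisfy none of the recorded equations with the tuple, and each $r$-type occurs equally often among them on both sides. Match them by type. Then $(x,z)$ and $(y,\beta z)$ have the same $r$-pattern for all $z$, and Lemma 1(a) applies. The argument is unchanged if $*$ is omitted. ∎

### A.4 Proof of Theorems 5.1 and 5.2

#### A.4.1 The if direction

Assume (U1) and (U2), and assume that each root $\Gamma$ has an entity with $N_d<\mu(\Gamma)$. Under (U3) this last condition holds at every size. Let all EERNs agree on legal databases $X$ and $Y$, and take $\approx$ from Lemma 1(b). By Lemma 1(c), it suffices to show that $X\cong Y$.

View a database as a graph mapped to the diagram. Its vertices are the instances and records, and each record is joined to its entries. The relation $\approx$ compares vertices that have the same image in the diagram, and it preserves attributes. It also satisfies:

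> $(\dagger)$ If $u\approx v$, then the neighbours of $u$ and $v$ along any given role can be matched bijectively within $\approx$.

For records this is (E2). For instances it follows by repeated extension, reordering and (E1).

*Step 1: reduction to covers.* A block with an exit is a tree, and key roles are bijections. So the key edges over such a block form disjoint copies of it, which we call *cells*. Each cell has one edge over the exit, and we say that it *hangs from* the instance at the end of that edge.

The *height* of a cell $C_0$ is the supremum of the lengths of chains $C_0,C_1,\dots$ in which $C_{i+1}$ hangs from an instance of $C_i$, repetitions allowed. Each cell hangs from only one instance, so its height is infinite exactly when it lies on a cycle of hanging cells.

Let the *core* $X^\circ$ be obtained by deleting all cells of finite height. It consists of everything over the blocks without exits, together with the cycles of cells. Hanging permutes the cells on these cycles. Hence $X^\circ$ is a disjoint union of covers of the roots.

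Suppose cells $C,C'$ contain related vertices. By $(\dagger)$, their corresponding vertices are all related. Also by $(\dagger)$, the cells hanging from any two related instances can be matched so that matched cells contain related vertices. Induction shows that $C$ and $C'$ have the same height. If it is finite, induction on the height shows that $C$ and $C'$, together with everything hanging from them recursively, are isomorphic.

Thus $\approx$ preserves membership in the core, and any isomorphism $X^\circ\to Y^\circ$ that maps each vertex to a related vertex extends to $X\to Y$. Moreover, for core instances, $x\approx y$ implies $xw\approx yw$ for every walk $w$ in the root. From now on we work in the cores over one root $\Gamma$.

*Step 2: related instances are fixed by the same test loops.* We claim that for $g\in L(a,b)$ and $(x,x')\approx(y,y')$,
$$x'=xg\iff y'=yg. \tag{1}$$
By symmetry it suffices to prove one implication, which we do by induction on the definition of $L$.

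- For a step, extend $(x,x')$ to the core record witnessing it. The matching extension of $(y,y')$ is a core record.
- For the trivial walk, use (E1).
- For $g=uv$ obtained by (L3), extend and reorder to get $(x,xu,x')\approx(y,z,y')$. The instance $z$ is in the core. Induction gives $z=yu$ and $y'=zv$.

Now let $x\approx y$, and suppose a test loop $gh^{-1}$ fixes $x$. Put $x'=xg=xh$ and choose $y'$ with $(x,x')\approx(y,y')$. By (1), $yg=y'=yh$, so the loop fixes $y$.

*Step 3: related instances have the same stabilizer.* Let $n<\mu(\Gamma)$ be the least size of an entity of $\Gamma$. Both cores have at most $n$ sheets. If $\Gamma$ is a tree or $n=1$, take any entity $o$; all stabilizers then equal $F=\pi_1(\Gamma,o)$.

Otherwise $\mu(\Gamma)>2$. Take $o$ from Lemma 2 and let $M\trianglelefteq F$ be the kernel of $\varphi$, so that $F/M\cong\pi_1(K)$. Let $x\approx y$ be core instances of $o$, with stabilizers $H_x,H_y\le F$. Lemma 2 and Step 2 give
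$$H_x\cap M=H_y\cap M. \tag{2}$$

The only subgroup of $F$ that contains $M$ and has index at most $n$ is $F$ itself. Hence $H_xM=F$. Put $H=H_x\cap H_y$. The $H_x$-orbit of $y$ has at most $n$ points, so
$$[F:HM]=[H_xM:HM]\le[H_x:H]\le n ,$$
and therefore $HM=F$.

Write any $f\in H_x$ as $f=hm$ with $h\in H$ and $m\in M$. Then $m\in H_x\cap M$, so $m\in H_y$ by (2), and $f\in H_y$. By symmetry, $H_x=H_y$.

*Step 4: matching components.* By Step 3, if $x\approx y$ lie over $o$, then $xw\mapsto yw$ is an isomorphism between their components that maps each vertex to a related vertex. This holds whether the two components are in the same database or in different ones.

So two components either meet disjoint sets of $\approx$-classes over $o$, or are isomorphic in this way. Extension of the empty tuples shows that each class over $o$ has equally many members in $X$ and $Y$. Each kind of component therefore occurs equally often in the two cores. Matching the components over every root and applying Step 1 gives $X\cong Y$. ∎

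#### A.4.2 The only if direction

In each case we construct two non-isomorphic legal databases on which all EERNs agree.

**Suppose (U1) fails.** Some block has an exit $e$ together with either a second exit $e'$ or a key edge $e'$ on a cycle of the block.

By [17, 11], there are non-isomorphic graphs $A_0,A_1$ on one vertex set $V$ for which Duplicator wins the bijective game with $2k$ pebbles. Its winning positions relate tuples of at most $2k$ vertices and include the empty position. They preserve equality and adjacency and are closed under reindexing. A winning position with fewer than $2k$ vertices extends by one vertex along some bijection of $V$.

For a graph $A$ on $V$, define a database $X(A)$. Every entity has instance set $V^2$. Every data relation has one record for each $(u,v)\in V^2$. Its attribute is $1$, $2$ or $3$ according as $u,v$ are equal, adjacent or neither. Its entry is $(u,v)$ at every role, with two exceptions:

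- at $e$ the entry is $(u,u)$;
- at $e'$ it is $(v,v)$ if $e'$ is an exit, and $(v,u)$ if $e'$ is a key.

A relation without keys is a block by itself, so it contains both exceptional roles or neither. Hence $(u,v)$ can always be read off from the record, and the records are distinct. Key roles are bijections, so $X(A)$ is legal.

A face tuple is a tuple of at most $2k$ vertices. Whether it is a record, and with which attribute, depends only on equalities and adjacencies among these vertices. The winning positions therefore form a sound relation, and two rounds of the game show that it extends to itself. By Lemma 1(a), all EERNs agree on $X(A_0)$ and $X(A_1)$.

An isomorphism between these databases would give a permutation of $V^2$ at every vertex of the diagram. The block is connected without $e$ and $e'$, so all its vertices carry the same permutation $\psi$. Compatibility with $e$ shows that $\psi$ preserves having the same first coordinate. It also preserves having the same second coordinate, either by the exit $e'$ or because it commutes with the swap. Thus $\psi(u,v)=(\alpha u,\alpha'v)$. Preservation of attributes forces $\alpha=\alpha'$ to be an isomorphism $A_0\to A_1$, a contradiction.

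In the remaining cases the schema is tame. We give two covers of the offending root that satisfy the hypothesis of Lemma 3 for every $\ell$ and have different numbers of components. The associated databases are then non-isomorphic.

**Suppose (U2) fails.** Start from the trivial cover $V\times\Gamma$. To *twist* a role by a permutation of $V$ is to reconnect the edges over that role according to the permutation.

First suppose a cyclic piece $P$ is not thick. Choose a role $e$ on a cycle of $\Gamma_P$ and let $|V|=6$. Twist $e$ by $\sigma$, where $\sigma$ is a 6-cycle in $Z$ and a product of two disjoint 3-cycles in $Z'$. Since $\Gamma-e$ is connected, the covers have one and two components respectively.

Rule (L3) never produces a walk for the link of $P$. So a test loop of $P$ has at most two steps, and acts as $\sigma^j$ with $|j|\le2$ and the same $j$ in both covers. It fixes every point if $j=0$ and no point otherwise. Test loops of other pieces avoid $e$, by Claim 1. Thus every element of $\Lambda$ fixes either all points of its fibre in both covers or none in either, and Lemma 3 applies.

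Next suppose there are two cyclic pieces $P_1,P_2$. Choose a role $e_i$ on a cycle of $\Gamma_{P_i}$. These cycles are edge-disjoint, so $\Gamma-e_1-e_2$ is connected. Let $|V|=4$ and twist $e_i$ by a fixed-point-free involution $\sigma_i$, with $\sigma_1=\sigma_2$ in $Z$ and $\sigma_1\ne\sigma_2$ in $Z'$. The covers have two components and one component respectively.

By Claim 1, a test loop crosses at most one of $e_1,e_2$. It fixes all points or none, according to the parity of the number of crossings. Lemma 3 applies again.

**Suppose (U3) fails.** Let $\mu=\mu(\Gamma)<\infty$ and $N\ge\mu$. Through $\varphi$, let $F$ act on the cosets of a subgroup of index $\mu$ in $\pi_1(K)$. Add $N-\mu$ fixed points to obtain $Z$, and let $Z'$ consist of $N$ fixed points.

Since $\varphi$ is onto, these covers have $N-\mu+1$ and $N$ components. By Claim 1, all of $\Lambda\cap F$ acts trivially on both, so Lemma 3 applies. For a one-to-one schema this shows failure at every size $N\ge\mu$, which completes Theorem 5.2 as well. ∎

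### A.5 Proof of Theorem 5.3

#### A.5.1 The if direction

If $\Gamma$ is a tree, every $\operatorname{fix}_W$ equals $N$, which sum-pooling computes. Otherwise take $o$ from Lemma 2. Changing the base point does not change these counts, so assume $W\subseteq\pi_1(\Gamma,o)$. Since $K$ is simply connected, every element of $W$ is a test loop.

For each $g\in L(a,b)$, a network with fixed coefficients computes $I_g(x,y)=\mathbf 1[y=xg]$. For a step, sum the record indicator over the other roles. For the trivial walk, use a diagonal bias. For a product obtained by (L3), use
$$I_{uv}(x,y)=\sum_z\operatorname{ReLU}\big(I_u(x,z)+I_v(z,y)-1\big)$$
in a relation containing the face. Roles along which a channel was only broadcast are removed by mean-pooling.

For a test loop $w=gh^{-1}$ we have
$$\mathbf 1[xw=x]=\sum_y\operatorname{ReLU}\big(I_g(x,y)+I_h(x,y)-1\big).$$
One more ReLU forms the conjunction over $w\in W$, and summing over $x$ gives $\operatorname{fix}_W$. ∎

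#### A.5.2 The only if direction and the error bound

It suffices to find a loop $w$ such that, for every $\ell$, some covers $Z,Z'$ satisfy
$$\operatorname{fix}_W(Z)=\operatorname{fix}_W(Z')\ \text{ for all }W\subseteq\Lambda_\ell,\qquad \operatorname{fix}_{\{w\}}(Z)\ne\operatorname{fix}_{\{w\}}(Z'). \tag{3}$$
Indeed, such covers have the same number $n\ge1$ of sheets. Take $\lfloor N/n\rfloor$ copies of each and add trivial sheets to reach size $N$. The counts are additive, so by Lemma 3 all EERNs of depth $\ell$ agree on the two resulting databases. Their values of $\operatorname{fix}_{\{w\}}$ differ by at least $\lfloor N/n\rfloor$, so the error on one of them is at least half of this.

If (U2) fails, use the covers of A.4.2. In the first case, take a loop that crosses $e$ exactly three times, in the same direction. It has $0$ fixed points in $Z$ and $6$ in $Z'$. In the second case, take a loop that crosses each of $e_1,e_2$ exactly once. It has $4$ fixed points in $Z$ and $0$ in $Z'$.

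Now suppose $\pi_1(K)\ne1$, and choose $w\in F$ outside $M=\ker\varphi$. We use the following result [23, Theorem 1.8]. If $H_1,H_2$ are finitely generated subgroups of a free group and $H_2$ is not conjugate into $H_1$, then the same is true of their images in some finite quotient.

Let $W\subseteq\Lambda_\ell$. By Claim 1, $\langle W\rangle$ lies in the normal subgroup $M$, so $\langle w\rangle$ is not conjugate into it. Take a finite quotient of $F$ as above, and let $F$ act on the cosets of the image of $\langle W\rangle$. On this $F$-set, $\operatorname{fix}_W\ge1$ and $\operatorname{fix}_{\{w\}}=0$. Thus $\operatorname{fix}_{\{w\}}$ differs from each of the functions $\operatorname{fix}_W$ with $W\subseteq\Lambda_\ell$.

All these functions are multiplicative under Cartesian products of finite $F$-sets, and they equal $1$ on the one-point set. By Dedekind's lemma, distinct homomorphisms from a monoid to the multiplicative monoid of a field are linearly independent. So $\operatorname{fix}_{\{w\}}$ is not in the rational span of the finitely many $\operatorname{fix}_W$.

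Consequently, some formal integer combination of finite $F$-sets is annihilated by every $\operatorname{fix}_W$ with $W\subseteq\Lambda_\ell$, but not by $\operatorname{fix}_{\{w\}}$. Its positive and negative parts, read as disjoint unions, are covers $Z$ and $Z'$ satisfying (3). ∎
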